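# Sharp Generalization Rates for Simplicial Embeddings in Downstream Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial Embeddings (SEM) pass a representation through $L$ softmaxes, each with $V$ entries and temperature $\tau$. Lavoie et al. (2023) bounded the generalization gap of Lipschitz classifiers on SEM. Their analysis assumes a margin between logits, and their bound has a term that does not decrease with the sample size $n$. We prove a bound that holds for every distribution, implies theirs, and tends to zero at every temperature. We also prove lower bounds of the same form.

If the logits have a density bounded above and below and $L(V-1)\ge3$, the uniform gap at low temperature has exact order
$$n^{-1/2}+\max_{3\le k\le L(V-1)}\tau^{k-1}n^{-1/k}.$$
The rate $n^{-1/2}$ is therefore attained if and only if $\tau=O(n^{-1/12})$, an exponent independent of $L$ and $V$. Without the softmax, the gap on the same data is at least of order $n^{-1/(LV)}$.

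## 1 Introduction

Lavoie et al. (2023) introduced SEM as a sparse, overcomplete output layer for self-supervised encoders. To explain its downstream accuracy, they considered losses that are bounded by $B$ and $R$-Lipschitz in the embedding. They proved that, with probability $1-\delta$, the generalization gap is at most
$$R\sqrt{L\varphi}+c\sqrt{\ln(2/\delta)/n}.\tag{1}$$
Here $\varphi$ is the largest squared distance between two softmax vectors with the same argmax. Their proof gives $c=B\sqrt{2|\mathcal Y|V^L}$, where $\mathcal Y$ is the label set. They also showed that $\varphi$ is smaller with the softmax than without it, and that $\varphi\to0$ as $\tau\to0$ if the top logit always leads by a fixed margin.

This leaves three questions open.

- At a fixed temperature, (1) does not tend to zero with $n$. What is the true rate?
- A fixed margin rules out logits that pass continuously from one argmax to another, and without a margin $\varphi$ does not tend to zero. Does a low temperature still help?
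- A smaller upper bound need not mean a smaller gap. Is SEM provably better than the unnormalized representation?

We answer all three for the same class of losses. At low temperature, most embeddings lie near a vertex of a product of simplices, fewer lie near an edge, and fewer still near a two-dimensional face. We split the gap into one term for each face dimension $k$. That term converges at the $k$-dimensional optimal matching rate and is weighted by the frequency of $k$ simultaneous near ties among the logits.

Theorem 1 turns this into a bound computable from the training set. Theorem 2 gives upper and lower bounds with explicit dependence on $n$, $L$, $V$, $\tau$ and the margin. Section 4 derives the critical temperature $n^{-1/12}$ and a separation between SEM and the baseline.

## 2 Related work

The proof of (1) follows the robustness method of Xu & Mannor (2012). Kawaguchi et al. (2022) replaced the number of cells in that method by the number of occupied cells, and Than et al. (2024) localized its robustness term. For a fixed partition, these bounds keep a term that measures the variation of the loss within cells.

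Such a term can be made to vanish using covering numbers or optimal transport (von Luxburg & Bousquet, 2004; Chuang et al., 2021; Hou et al., 2023; Yu et al., 2026). The closest result is that of Hou et al., who pay a transport cost within each cell of a partition. On the argmax cells of SEM, this gives the cell diameter times $n^{-1/D}$, where $D=L(V-1)$. Without a margin the diameter does not shrink, so the rate remains $n^{-1/D}$ however small $\tau$ is. Our bound replaces $D$ by an effective dimension controlled by the temperature.

Weed & Bach (2019) showed that empirical measures can converge at different rates on different scales, in particular near low-dimensional sets. SEM involves sets of all dimensions from $0$ to $D$ at once, with very different masses, and we determine their combined effect.

We use the matching theorems of Ajtai et al. (1984) and Bobkov & Ledoux (2021), and the nearest-neighbor lower bound of Dudley (1969). Our weighted summation over dyadic pieces is in the spirit of Dereich et al. (2013). The regularity condition in Section 3.3 is a multivariate analogue of the condition of Mammen & Tsybakov (1999). The random bias in Section 4 is a form of smoothed analysis (Spielman & Teng, 2004).

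## 3 Simplicial Embeddings

Let $V\ge2$. SEM maps a logit matrix $z\in\mathbb R^{L\times V}$ to the matrix with entries
$$\sigma_\tau(z)_{ij}=\frac{e^{z_{ij}/\tau}}{\sum_{j'=1}^V e^{z_{ij'}/\tau}}.$$

### 3.1 Near ties and the faces of the simplices

The *leader* of a row is the position of its largest entry, with ties broken by index. The *code* of $z$ is the list of its $L$ leaders. Each of the other $D=L(V-1)$ positions has a *logit gap* $\gamma_j\ge0$, the amount by which it falls below its row maximum.

For $0\le\Delta\le\min_j\gamma_j$, put $t_j=(\gamma_j-\Delta)/\tau$ and sort these numbers as $t_{(1)}\le\dots\le t_{(D)}$. Define
$$\omega_k(z)=\exp\Big(-\frac{t_{(1)}+\dots+t_{(k)}}{2k}\Big)\in(0,1].$$
For $\Delta=0$, this is a soft indicator that $z$ has $k$ near ties at scale $\tau$, which is what moves $\sigma_\tau(z)$ away from the faces of dimension less than $k$.

The rate associated with dimension $k$ is $r_k(x)=1$ for $0\le x\le1$ and, for $x\ge1$,
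$$r_1(x)=x^{-1/2},\qquad r_2(x)=\sqrt{(1+\ln x)/x},\qquad r_k(x)=x^{-1/k}\quad(k\ge3).$$

### 3.2 Generalization of the downstream classifier

**Notation.** The training set $S=(z^{(i)},y^{(i)})_{i=1}^n$ is drawn i.i.d. from a distribution $P$ on $\mathbb R^{L\times V}\times\mathcal Y$, with $\mathcal Y$ finite. A *cell* is a pair consisting of a code and a label, so there are $K=|\mathcal Y|V^L$ cells. We use four statistics of $S$:

- $T$, the number of occupied cells;
- $d_S$, the largest Frobenius distance between two training embeddings in the same cell;
- $\Delta_S\ge0$, the smallest logit gap in the sample;
- $M_k=\frac1n\sum_i\omega_k(z^{(i)})$, the frequency of $k$-fold near ties.

**Assumptions.** We keep the two assumptions of Lavoie et al. on the loss $h(x,y)=l(g(x),y)$ of a classifier $g$: it takes values in $[0,B]$, and it is $R$-Lipschitz in $x$ for the Frobenius norm. Let $\mathcal L$ be the class of all such functions $h$. A function with these properties on a subset of the inputs extends to a member of $\mathcal L$, by McShane extension and truncation. The *uniform gap* is
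$$\Gamma_\tau(S)=\sup_{h\in\mathcal L}\Big[\mathbb E_{z,y}\,h(\sigma_\tau(z),y)-\frac1n\sum_{i=1}^n h(\sigma_\tau(z^{(i)}),y^{(i)})\Big].$$
It bounds the gap of every classifier satisfying the two assumptions, however it was trained. We define $\Gamma_{\rm base}$ in the same way, with the identity in place of $\sigma_\tau$.

Our first result assumes nothing about $P$. Its proof is in Appendix A.

**Theorem 1.** *Let $\tau>0$ and $0<\delta\le1$. With probability at least $1-\delta$, for all $\Delta\in[0,\Delta_S]$,*
$$\Gamma_\tau(S)\le R\min\Bigg\{d_S,\ 384\,e^{-\Delta/\tau}\sum_{k=1}^D kM_k\,r_k\bigg(\frac{nM_k}{T\binom Dk}\bigg)\Bigg\}+B\sqrt{\frac Tn}+3B\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

Under the hypotheses of Lavoie et al., $d_S\le\sqrt{L\varphi}$ and $T\le K$. Theorem 1 therefore implies their bound (1) for SEM, with $c$ at most doubled. Unlike (1), it tends to zero as $n\to\infty$ for every $\tau$. The argument of $r_k$ can be read as the number of samples per $k$-dimensional face.

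### 3.3 Optimality of the bound

We call $P$ *$(\Delta,\rho)$-regular* if all logit gaps are at least $\Delta$ almost surely and, for every set $J$ of positions in the matrix and all $x_j\ge0$,
$$\Pr\big(\text{each }j\in J\text{ is a non-leader with }\gamma_j\le\Delta+x_j\big)\le\prod_{j\in J}\rho x_j.$$
The value $\Delta=0$ is allowed.

An example is the distribution $P_{\Delta,\rho}$ in which the cell is uniform, the leading entries equal $1$, and the logit gaps are i.i.d. uniform on $[\Delta,\Delta+1/\rho]$, independently of the cell. Its logits lie in $[-1,1]^{L\times V}$ when $\Delta+1/\rho\le2$.

Write $m=n/K$, $s=\rho\tau$ and $\nu=Ds$. The parameter $\nu$ measures the expected number of near ties per sample. With $\theta(x)=x/(1+x)$, define
$$\Phi(x)=r_1(m)+e^{-\Delta/\tau}\max_{1\le k\le D}\theta(x)^k\,r_k(ms^k).$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $L,V$ with $D\ge3$, all $n\ge1$, $\tau,\rho>0$ and $\Delta\ge0$,*
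$$\frac{c\min(B,R)}{(1+\nu)^3}\,\Phi(c\nu)\ \le\ \sup_{P\ (\Delta,\rho)\text{-regular}}\mathbb E\,\Gamma_\tau(S)\ \le\ C\max(B,R)(1+\nu)^3\,\Phi(60\nu).$$
*The lower bound holds for the single distribution $P_{\Delta,\rho}$, which depends on neither $n$ nor $\tau$.*

The proof is in Appendix B. For $B=R$ and $\nu\le1$, the two sides differ only by absolute constants in front of $\Phi$ and in its argument. The constant in the argument is raised to the power $k$, so the ratio of the two sides can still grow with the dominant face dimension.

## 4 Analysis of the parameters of SEM

The results of this section assume $D\ge3$ and are proved in Appendix C. The symbol $\asymp$ hides constants that do not depend on $n$, $\tau$ or $\Delta$.

**A margin alone does not change the exponent of $n$.** Under the original hypotheses, the worst-case rate is as follows.

**Corollary 1.** *For $0<\tau\le2-\Delta$, the supremum of $\mathbb E\,\Gamma_\tau$ over distributions with $z\in[-1,1]^{L\times V}$ and all logit gaps at least $\Delta$ is $\asymp n^{-1/2}+e^{-\Delta/\tau}n^{-1/D}$.*

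The upper half of this corollary can also be obtained by the method of Hou et al. (2023).

**Without a margin, the temperature selects the effective dimension.** The next statement is two-sided for each individual distribution.

**Corollary 2.** *Suppose $z$ has a density on $[-1,1]^{L\times V}$ that lies between two positive constants. The labels are arbitrary. For all $n\ge1$ and $0<\tau\le1/(6D)$,*
$$\mathbb E\,\Gamma_\tau(S)\asymp n^{-1/2}+\max_{3\le k\le D}\tau^{k-1}n^{-1/k}.$$
*For temperatures $\tau_n$ in this range, $\mathbb E\,\Gamma_{\tau_n}=O(n^{-1/2})$ if and only if $\tau_n=O(n^{-1/12})$.*

In this setting, (1) does not tend to zero and the cellwise transport bound gives $n^{-1/D}$. Rounding the embedding to one-hot vectors gives $n^{-1/2}+\tau$, which is parametric only for $\tau=O(n^{-1/2})$. Corollary 2 shows that much softer embeddings generalize at the same rate as one-hot codes.

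For $\tau=n^{-\beta}$ with $0<\beta<1/12$, the gap is $O(n^{-(2\sqrt\beta-\beta)})$ in every dimension, since $\beta k+1/k\ge2\sqrt\beta$. The dominant faces have dimension about $\min(D,\beta^{-1/2})$.

**SEM provably improves on the baseline.** Call $z$ *$\rho$-smooth* if each entry has a conditional density at most $\rho$ given the other entries.

**Corollary 3.** *If $z$ is $\rho$-smooth and $n\ge K$, then for every $\tau>0$,*
$$\mathbb E\,\Gamma_\tau(S)\le C\max(B,R)\,D(1+\nu)^3\exp\Big(-2\sqrt{\tfrac{\ln(n/K)}{1+60\nu}}\Big),\tag{2}$$
*whereas for every training set,*
$$\Gamma_{\rm base}(S)\ge\tfrac12\min\Big\{B,\ \tfrac{R\sqrt{LV}}{6\rho}\,n^{-1/(LV)}\Big\}.$$

For example, take $B=R=\rho=1$, $\tau\le1/D$ and $\varepsilon<1/2$. SEM reaches an expected uniform gap of $\varepsilon$ with $|\mathcal Y|V^L\exp(C\ln^2(D/\varepsilon))$ samples. The baseline needs at least $(\sqrt{LV}/(12\varepsilon))^{LV}$. For fixed $L$, the first number is quasi-polynomial in $V$ and the second is superexponential.

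**A random bias removes the density assumption.** The logits of an overcomplete linear embedder lie in a proper affine subspace and have no density. A single perturbation of the embedder's bias covers this case.

**Corollary 4.** *Let $P$ be arbitrary. Independently of $S$, draw one matrix $b$ with i.i.d. entries uniform on an interval of length $1/\rho$, and add it to all training and test logits. Then (2) and the upper bound of Theorem 2 with $\Delta=0$ hold, with the expectation also taken over $b$.*

## 5 Conclusion

The generalization gap of SEM decomposes over the faces of its simplices, and the temperature determines which face dimension dominates. This gives a bound that needs no margin, exact rates in $n$ and $\tau$, and a separation from the unnormalized representation.

Our results concern the gap and do not control the training loss, which may increase as $\tau$ decreases. Theorem 2 also shows that boundedness and Lipschitz continuity alone cannot guarantee a small gap with fewer than about $|\mathcal Y|V^L$ samples. Numerical guarantees for very large $L$ must therefore use more structure, such as few occupied cells or a linear classifier.

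## A Proof of Theorem 1

Throughout the appendices, $a=e^{-\Delta/\tau}$, $v_j=e^{-t_j}$ and $F_k(x)=xr_k(x)$. The letters $c,C$ denote positive absolute constants that may change between lines. With independent uniform signs $\xi_i$, let
$$\mathfrak R_S=\frac1n\,\mathbb E_\xi\sup_{h\in\mathcal L}\sum_i\xi_i\,h(\sigma_\tau(z^{(i)}),y^{(i)}).$$
We use two published results.

**Fact 1** (Mohri et al., 2018, Theorem 3.3 and its proof). *We have $\mathbb E\Gamma_\tau\le2\mathbb E\mathfrak R_S$. With probability at least $1-\delta$, $\Gamma_\tau\le2\mathfrak R_S+3B\sqrt{\ln(2/\delta)/(2n)}$.*

**Fact 2** (Bobkov & Ledoux, 2021, Theorem 3 and (12)). *Let $(X_i,Y_i)_{i\le N}$ be independent pairs of points of $[0,1]^k$, with $X_i$ and $Y_i$ equal in law for each $i$. The expected Euclidean Wasserstein-1 distance between the empirical measures of the $X_i$ and of the $Y_i$ is at most $16\sqrt k\,r_k(N)$.*

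Fix points $x_i,x_i'$ in a cube of side $\ell$ in $\mathbb R^k$, and swap the $i$-th pair when $\xi_i=-1$. Fact 2 and rescaling give
$$\mathbb E_\xi\sup_{f\ 1\text{-Lipschitz}}\sum_{i=1}^N\xi_i\big(f(x_i)-f(x_i')\big)\le16\sqrt k\,\ell\,F_k(N).\tag{3}$$

We begin with elementary properties of the rates.

**Lemma 1.**

1. *$F_k$ is concave and increasing with $F_k(0)=0$, and $r_k$ is nonincreasing.*
2. *For $\lambda\ge1$, $r_k(\lambda x)\ge\lambda^{-1/k}r_k(x)$.*
3. *If $N$ is binomial with mean $\mu$, then $\mathbb EF_k(N)\ge F_k(\mu)/16$.*

*Proof.* For $k\ne2$, $F_k$ is the minimum of two increasing concave functions. On $[1,\infty)$, $F_2$ is the geometric mean of $x$ and $1+\ln x$, and its slope at $1$ equals $1$. This gives part 1. Part 2 holds because $x^{1/k}r_k(x)$ is nondecreasing.

For part 3 with $\mu\le1$, we have $\mathbb EF_k(N)\ge\Pr(N\ge1)\ge1-e^{-\mu}\ge\mu/2$. For $\mu\ge1$, the Paley–Zygmund inequality gives $\Pr(N\ge\mu/2)\ge1/8$, and concavity gives $F_k(\mu/2)\ge F_k(\mu)/2$. ∎

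Next we parametrize the embeddings with a given code. For $v\in[0,1]^D$, place $1$ at the leaders and $av_j$ at the other positions, then divide each row by its sum. Call the result $\Psi(v)$, so that $\sigma_\tau(z)=\Psi(v(z))$. For nonzero vectors $u,u'$,
$$\Big\|\frac u{\|u\|_1}-\frac{u'}{\|u'\|_1}\Big\|_1\le\frac{2\|u-u'\|_1}{\|u\|_1}.$$
Each row has sum at least $1$ before normalization, so
$$\|\Psi(v)-\Psi(v')\|_F\le2a\|v-v'\|_1.\tag{4}$$

Let $v^{[k]}$ keep the $k$ largest coordinates of $v$, with ties broken by index, and set the others to zero. Writing $\Psi_i$ for the map associated with the code of $z^{(i)}$, define
$$h_{i,k}=h\big(\Psi_i(v(z^{(i)})^{[k]}),y^{(i)}\big),\qquad \mathcal E_k=\mathbb E_\xi\sup_{h\in\mathcal L}\sum_i\xi_i(h_{i,k}-h_{i,k-1}).$$
The following lemma separates the contributions of the face dimensions.

**Lemma 2.** *$n\mathfrak R_S\le\frac B2\sqrt{Tn}+\min\big\{\frac12nRd_S,\ \sum_{k=1}^D\mathcal E_k\big\}$.*

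*Proof.* Consider first $[0,B]$-valued functions that are constant on cells. A cell with $N$ samples contributes at most $B\,\mathbb E(\xi_1+\dots+\xi_N)_+\le B\sqrt N/2$ to their Rademacher sum. By Cauchy–Schwarz, the total is at most $\frac B2\sqrt{Tn}$.

The training losses within a cell differ from their midrange by at most $Rd_S/2$, which gives the first bound. For the second, the $i$-th training loss equals $h_{i,0}+\sum_k(h_{i,k}-h_{i,k-1})$, and $h_{i,0}$ depends only on the cell. ∎

The main step is to bound each $\mathcal E_k$ at the $k$-dimensional rate.

**Lemma 3.** *With $W=T\binom Dk$, we have $\mathcal E_k\le192\,kRa\,nM_k\,r_k(nM_k/W)$.*

*Proof.* **Grouping the samples.** For each sample, let $J\subseteq[D]$ be the support of $v^{[k]}$. Choose $\ell\in\{1,\frac12,\frac14,\dots\}$ with $\min_{j\in J}v_j\in(\ell/2,\ell]$. Let $Q=\prod_{j\in J}(q_j\ell,(q_j+1)\ell]$, with integers $q_j\ge0$, be the dyadic cube containing $v_J$. The smallest coordinate has $q_j=0$. Hence $v^{[k]}$ and $v^{[k-1]}$, viewed in $\mathbb R^J$, both lie in the closure of $Q$.

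Group the samples by the triple $G=(\text{cell},J,Q)$. Let $N_G$ be the size of the group and $\ell_G$ the side of its cube. By (4), $x\mapsto h(\Psi(x),y)$ is $2Ra\sqrt k$-Lipschitz on $[0,1]^J$ for the Euclidean norm. Applying (3) to each group gives
$$\mathcal E_k\le32\,kRa\sum_G\ell_GF_k(N_G).\tag{5}$$

**Weighting the groups.** Let $Q^+=\{x\in Q:\min_jx_j>\ell/2\}$. This set contains $v_J$ for every sample of the group, and its volume is at least $(\ell/2)^k$. Each coordinate varies over $Q^+$ by a factor of at most $2$. For fixed $J$, distinct cubes give disjoint sets $Q^+$, because $\min_jx_j\in(\ell/2,\ell]$ on $Q^+$.

Put
$$\omega(x)=\prod_{j\in J}x_j^{1/(2k)},\qquad \omega_G=\inf_{Q^+}\omega,\qquad w_G=\Big(\frac{\ell_G}{6\omega_G}\Big)^k.$$
Since $\omega(v_J)=\omega_k(z)$, we have $\sum_GN_G\omega_G\le nM_k$. Since $\omega\le\sqrt2\,\omega_G$ on $Q^+$,
$$w_G\le\Big(\frac{2\sqrt2}6\Big)^k\int_{Q^+}\prod_{j\in J}x_j^{-1/2}\,dx.$$
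The integral over $(0,1]^J$ equals $2^k$, and $4\sqrt2<6$. The weights for a fixed cell and a fixed $J$ therefore sum to at most $1$, so $\sum_Gw_G\le W$. Also $\ell_G\le2\omega_G^2$ and $\omega_G\le1$, so $w_G\le\omega_G$.

**Summing.** Lemma 1(2) with $\lambda=\omega_G/w_G$ gives
$$w_GF_k\Big(\frac{N_G\omega_G}{w_G}\Big)\ge\omega_G\Big(\frac{w_G}{\omega_G}\Big)^{1/k}F_k(N_G)\ge\frac{\ell_G}6F_k(N_G).$$
Apply Jensen's inequality, placing the unused weight $W-\sum_Gw_G$ at the point $0$:
$$\sum_G\ell_GF_k(N_G)\le6WF_k(nM_k/W)=6nM_k\,r_k(nM_k/W).$$
Substituting this into (5) proves the lemma. ∎

**Proof of Theorem 1.** By Lemmas 2 and 3, for every $S$ and every $\Delta\in[0,\Delta_S]$,
$$2\mathfrak R_S\le B\sqrt{T/n}+R\min\Big\{d_S,\ 384\,a\sum_kkM_k\,r_k\Big(\frac{nM_k}{T\binom Dk}\Big)\Big\}.\tag{6}$$
The event in Fact 1 does not depend on $\Delta$, and the theorem follows. ∎

## B Proof of Theorem 2

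### B.1 Upper bound

We first estimate the frequency of near ties.

**Lemma 4.** *If $P$ is $(\Delta,\rho)$-regular, then $\mathbb E\,\omega_k(z)\le\theta(30\nu)^k$.*

*Proof.* Set $t_j=\infty$ at the leaders. For $0<\alpha\le1$,
$$\omega_k^{1/\alpha}\le\sum_{|J|=k}\prod_{j\in J}e^{-t_j/(2k\alpha)},$$
where $J$ ranges over sets of positions in the matrix. Let $E_j$ be standard exponential variables, independent of each other and of $z$. The term indexed by $J$ has expectation $\Pr(t_j\le2k\alpha E_j\text{ for all }j\in J)$. Conditioning on the $E_j$ and using regularity bounds this by $(2k\alpha s)^k$.

There are $\binom{LV}k\le(2eD/k)^k$ terms. Jensen's inequality then gives $\mathbb E\omega_k\le(4e\alpha\nu)^{k\alpha}$.

If $30\nu\le1$, take $\alpha=1$ and use $4e\nu\le15\nu\le\theta(30\nu)$. Otherwise take $\alpha=1/(30\nu)$. Since $4e/30<1/e$, the bound is at most $e^{-k/(30\nu)}\le\theta(30\nu)^k$. ∎

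This estimate is all that the upper bound requires.

**Lemma 5.** *If $\Delta_S\ge\Delta$ almost surely and $\mathbb EM_k\le\theta(30\nu)^k$ for all $k$, then $2\mathbb E\mathfrak R_S\le C\max(B,R)(1+\nu)^3\Phi(60\nu)$.*

*Proof.* Since $T\le\min(n,K)$, we have $\sqrt{T/n}\le r_1(m)$. Write $\theta_0=\theta(30\nu)$ and note that $\theta_0/D\ge s/(1+\nu)$. Using $T\binom Dk\le KD^k$, the concavity and monotonicity of $F_k$, and then Lemma 1(2),
$$\mathbb E\Big[M_k\,r_k\Big(\frac{nM_k}{T\binom Dk}\Big)\Big]\le\theta_0^k\,r_k\big(m(\theta_0/D)^k\big)\le(1+\nu)\,\theta_0^k\,r_k(ms^k).$$
Finally, $\theta_0=q\,\theta(60\nu)$ with $q=1-1/(2+60\nu)$, and $\sum_kkq^k\le(2+60\nu)^2$. Taking expectations in (6) finishes the proof. ∎

### B.2 Lower bound

In this subsection $P=P_{\Delta,\rho}$, so the $t_j$ are i.i.d. uniform on $[0,1/s]$. Put $R_0=\min(B,R)$ and $\kappa=1/(16(1+\nu))$.

**Fact 3.** *Take two independent samples of $N$ i.i.d. uniform points in $[0,1]^k$. The expected minimal total cost of a matching between them, in the sup norm, is at least $cF_k(N)$.*

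For $k=2$ this is the theorem of Ajtai et al. (1984); see Bobkov & Ledoux (2021, Section 7) for both $k=1$ and $k=2$. For $k\ge3$, a union bound shows that a point of one sample has no point of the other within distance $N^{-1/k}/4$ with probability at least $1-2^{-k}$. Thus $c$ does not depend on $k$.

Let $U(z)$ be $\sigma_\tau(z)$ with each row divided by its maximum. Its entries are $1$ at the leaders and $av_j$ elsewhere. Call $z$ *tame* if all $t_j\ge2\kappa$ and $1+\sum_jv_j\le1/(2\kappa)$. At tame points, the softmax cannot contract distances too much.

**Lemma 6.** *Tameness is independent of the cell and has probability at least $3/4$. If $z$ is tame, then for every $z'$,*
$$\|\sigma_\tau(z)-\sigma_\tau(z')\|_F\ge\kappa\|U(z)-U(z')\|_\infty.$$
*If in addition $z'$ has a different code, then $\|U(z)-U(z')\|_\infty\ge\kappa$.*

*Proof.* Tameness depends only on the $t_j$. We have $\Pr(\min_jt_j<2\kappa)\le2\kappa\nu\le1/8$. Since $\mathbb E\sum_jv_j\le\nu$, Markov's inequality gives $\Pr(\sum_jv_j>7+8\nu)\le1/8$.

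For corresponding softmax rows $p,p'$ with maxima $p_*,p_*'$,
$$|p_j/p_*-p'_j/p'_*|\le2\|p-p'\|_\infty/p_*,$$
and tameness gives $p_*\ge2\kappa$. If the codes differ, then $U(z')$ equals $1$ at a position where $U(z)\le e^{-2\kappa}\le1-\kappa$. ∎

The next two lemmas use resampling. Given disjoint events, form $S'$ by replacing each sample that lies in one of them with an independent draw conditioned on that same event. Then $S'$ has the same law as $S$. Since $\mathcal L$ is closed under $h\mapsto B-h$, the triangle inequality gives
$$2\,\mathbb E\Gamma_\tau\ge\frac1n\,\mathbb E\sup_{h\in\mathcal L}\Big[\sum_{(z,y)\in S'}h(\sigma_\tau(z),y)-\sum_{(z,y)\in S}h(\sigma_\tau(z),y)\Big].\tag{7}$$
Samples outside the events cancel. It therefore suffices to define $h$ on the events and extend it.

We start with the contribution of the vertices.

**Lemma 7.** *$\mathbb E\Gamma_\tau\ge cR_0\kappa^2r_1(m)$.*

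*Proof.* Resample within the single event that $z$ is tame. By Lemma 6, we may assign the value $0$ or $R_0\kappa^2$ freely to the tame part of each cell. The right side of (7) is therefore at least $R_0\kappa^2(K/n)\,\mathbb EZ_+$, where $Z$ is the change in the count of one fixed cell.

The variable $Z$ is a sum of $N$ independent uniform signs, where $N$ is binomial with mean
$$2n\Pr(\text{tame})\,K^{-1}(1-K^{-1})\ge3m/4.$$
Khintchine's inequality and Lemma 1 give $\mathbb EZ_+\ge c\,\mathbb EF_1(N)\ge cF_1(m)$. Since $(K/n)F_1(m)=r_1(m)$, the claim follows. ∎

At low temperature, each face dimension can be isolated.

**Lemma 8.** *If $\nu\le1/6$, then $\mathbb E\Gamma_\tau\ge cR_0a\,(e^{-4}\nu)^kr_k(ms^k)$ for $1\le k\le D$.*

*Proof.* For each cell and each $J\subseteq[D]$ of size $k$, let $A$ be the event that the sample lies in that cell and
$$t_j\in[k,2k]\quad(j\in J),\qquad\sum_{j\notin J}v_j\le e^{-3k}.$$
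These $K\binom Dk$ events are disjoint and consist of tame points. Conditionally on $A$, the vector $x(z)=(t_j/k-1)_{j\in J}$ is uniform on $[0,1]^k$.

**Mass.** Since $3ks\le1/2$, all $t_j$ with $j\notin J$ exceed $3k$ with probability $(1-3ks)^{D-k}\ge e^{-6k\nu}\ge e^{-k}$. Given this, $\sum_{j\notin J}v_j$ has mean at most $2\nu e^{-3k}\le e^{-3k}/3$. By Markov's inequality,
$$\Pr(A)\ge\tfrac23K^{-1}(ks/e)^k.$$

**Separation.** Let $z,z'$ be points of these events with the same label. Then $\|U(z)-U(z')\|_\infty$ is at least

- $ae^{-2k}\|x(z)-x(z')\|_\infty$, if they lie in the same event;
- $a(e^{-2k}-e^{-3k})\ge ae^{-2k}/2$, if they share a code but have different sets $J$;
- $\kappa$, if their codes differ.

Put $\lambda=R_0\kappa^2ae^{-2k}$. For each $A$, choose any $f_A:[0,1]^k\to[0,1]$ that is 1-Lipschitz in the sup norm. By Lemma 6, the function equal to $\lambda f_A(x(z))$ on each $A$ extends to a member of $\mathcal L$.

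**Matching.** Resample within the events $A$, and let $N_A$ be their sample counts. By Kantorovich duality, optimizing $f_A$ in (7) gives the minimal matching cost between the old and new points of $A$. The restriction to the range $[0,1]$ loses nothing, since the cube has diameter $1$. Fact 3 and Lemma 1 give
$$2\mathbb E\Gamma_\tau\ge\frac{c\lambda}n\sum_A\mathbb EF_k(N_A)\ge\frac{c\lambda}m\binom Dk F_k\big(m(ks/e)^k\big)\ge\frac{c\lambda}m\Big(\frac Dk\Big)^ke^{-k}k^{k-1}F_k(ms^k).$$
The last expression equals $c\lambda k^{-1}(\nu/e)^kr_k(ms^k)$. We conclude using $k\le e^k$ and $\kappa\ge1/19$. ∎

At higher temperatures we use the distance to the nearest training point instead.

**Lemma 9.** *For $3\le k\le D$, $\mathbb E\Gamma_\tau\ge\frac18R_0\kappa^2a\,e^{-2k/\nu}r_k(ms^k)$.*

*Proof.* Put $t_*=2k/\nu$ and $\varepsilon=\kappa e^{-t_*}r_k(ms^k)$. We have $\mathbb Et_{(k)}=k/((D+1)s)\le t_*/2$. By Markov's inequality and Lemma 6, a fresh point $(z,y)$ is tame and satisfies $t_{(k)}\le t_*$ with probability at least $1/4$. Fix such a point.

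Suppose a training point $z'$ has label $y$ and its embedding is at distance less than $\kappa a\varepsilon$ from $\sigma_\tau(z)$. By Lemma 6, it has the same code as $z$, and $|v_j'-v_j|<\varepsilon$ for all $j$.

The $k$ largest $v_j$ are at least $e^{-t_*}\ge2\varepsilon$, and the density of $v_j'$ at $x$ is at most $s/x$. The probability that some training point is this close is therefore at most
$$\frac nK\big(4\varepsilon se^{t_*}\big)^k=(4\kappa)^k\,ms^k\,r_k(ms^k)^k\le(4\kappa)^k\le\frac12.$$

Let $h(x,y)$ be the minimum of $B$ and $R$ times the distance from $x$ to the training embeddings with label $y$, with $h=B$ if there are none. This function lies in $\mathcal L$ and has zero training loss. Its expected test loss is at least $\frac18R_0\kappa a\varepsilon$. ∎

**Proof of Theorem 2.** The upper bound follows from Fact 1 and Lemmas 4 and 5.

For the lower bound, it suffices to treat each term of $\Phi(c\nu)$ separately. Lemma 7 covers $r_1(m)$. If $\nu\le1/6$, Lemma 8 covers the other terms, since $\theta(x)\le x$.

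Now let $\nu\ge1/6$. By convexity, $e^{2/\nu}\le1+e^{12}/\nu$, that is, $e^{-2/\nu}\ge\theta(e^{-12}\nu)$. Hence Lemma 9 covers $k\ge3$. For $k=1,2$, the inequalities $r_k\le2r_3$ and $s\le\nu$, together with Lemma 1, give
$$r_k(ms^k)\le2r_3\big(ms^3(1+\nu)^{-3}\big)\le2(1+\nu)\,r_3(ms^3).$$
Since $e^{-6/\nu}\ge e^{-36}$, Lemma 9 with $k=3$ covers these two terms at the cost of one more factor of $1+\nu$. ∎

## C Proofs of the corollaries

We first relate smoothness to regularity.

**Lemma 10.** *If $z$ is $\rho$-smooth, then $P$ is $(0,\rho)$-regular and $z$ has density at most $\rho^{LV}$.*

*Proof.* By averaging, each entry has conditional density at most $\rho$ given any subset of the other entries. By the chain rule, $z_J$ has conditional density at most $\rho^{|J|}$ given the entries outside $J$. On the event in the definition of regularity, all row maxima are attained outside $J$. Given the entries outside $J$, that event therefore confines $z_J$ to a box of volume $\prod_{j\in J}x_j$. ∎

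**Proof of Corollary 1.** For the upper bound, use Fact 1 and (6) with $M_k\le1$, $T\le K$, the monotonicity of $F_k$, and $r_k\le2r_D$. For the lower bound, apply Theorem 2 with $\rho=1/\tau$. Then $s=1$, $\nu=D$, and the logits of $P_{\Delta,\rho}$ lie in the cube. Keep the term $r_1(m)$ and the term $k=D$. ∎

**Proof of Corollary 2.** We first show that
$$\mathbb E\Gamma_\tau\asymp n^{-1/2}+\max_{1\le k\le D}\tau^kr_k(n\tau^k).\tag{8}$$
The density bounds make $z$ $\rho$-smooth for some $\rho$. The upper bound then follows from Lemma 10, Theorem 2 and Lemma 1.

For the lower bound, let $P_0$ be the law of a matrix with a uniform code and with leading entries and logit gaps that are all independent and uniform on $[0,1]$. It has a bounded density on the cube. The law of $z$ is therefore a mixture $\eta P_0+(1-\eta)P_1$, with $\eta>0$ independent of $n$ and $\tau$.

Under $P_0$, the code and logit gaps have the same law as under $P_{0,1}$, and they determine $\sigma_\tau(z)$. Repeat the proofs of Lemmas 7 and 8 with losses that ignore the label, so that $K=V^L$ and $\nu=D\tau\le1/6$. Intersect each resampling event with the event that the point came from the component $P_0$. This multiplies the probabilities of the events by $\eta$ and leaves the conditional laws unchanged. Since $F_k(\eta x)\ge\eta F_k(x)$, both lemmas hold with an extra factor $\eta$. This proves (8).

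It remains to simplify the terms of (8).

- For $k\ge3$, the term equals $\tau^{k-1}n^{-1/k}$ when $n\tau^k\ge1$. Otherwise both expressions are at most $1/n$.
- The term $k=1$ is at most $n^{-1/2}$.
- Since $r_2(x)\le Cx^{-5/12}$, the term $k=2$ is at most $C\tau n^{-5/12}$. This is $C$ times the geometric mean of $n^{-1/2}$ and $\tau^2n^{-1/3}$.

This gives the stated rate. Finally, $\tau^{k-1}n^{-1/k}=O(n^{-1/2})$ holds exactly when $\tau=O(n^{-\beta_k})$, where $\beta_k=\frac{k-2}{2k(k-1)}$. The inequality $\beta_k\le1/12$ is equivalent to $(k-3)(k-4)\ge0$. It holds for every integer $k\ge3$, with equality at $k=3$ and $k=4$. ∎

**Proof of Corollary 3.** Let $\theta_1=\theta(60\nu)\le e^{-1/(1+60\nu)}$. For $m\ge1$ we have
$$r_k(ms^k)\le\max(1,1/s)\,r_k(m),\qquad r_k(m)\le2m^{-1/(k+1)},\qquad\theta_1\max(1,1/s)\le60D.$$
Hence, by the arithmetic–geometric mean inequality,
$$\theta_1^kr_k(ms^k)\le CD\exp\Big(-\frac{k+1}{1+60\nu}-\frac{\ln m}{k+1}\Big)\le CD\exp\Big(-2\sqrt{\tfrac{\ln m}{1+60\nu}}\Big).$$
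Also $r_1(m)\le e^2e^{-2\sqrt{\ln m}}$. Lemma 10 and Theorem 2 now give (2).

For the baseline, write $N=LV$. A ball of radius $r$ in $\mathbb R^N$ has volume at most $(r\sqrt{2\pi e/N})^N$. Take $r=\sqrt N\,n^{-1/N}/(6\rho)$. By Lemma 10, the $n$ balls of radius $r$ around the training points have total probability at most $(\sqrt{2\pi e}/6)^N\le1/2$. The loss $\min\{B,R\min_i\|z-z^{(i)}\|_F\}$ vanishes on the training set and has expectation at least $\frac12\min(B,Rr)$. ∎

**Proof of Corollary 4.** Given $b$, the shifted samples are i.i.d., so Fact 1 applies conditionally on $b$. When $b$ is also treated as random, each $z^{(i)}+b$ is $\rho$-smooth. Lemmas 10 and 4 then give $\mathbb E_{b,S}M_k\le\theta(30\nu)^k$. Lemma 5 uses only this estimate and the deterministic inequality (6), so it yields the upper bound of Theorem 2. Inequality (2) follows as in Corollary 3. ∎
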